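# FedPace: The Post-Burn-In Minimax Rate of Smooth Convex Federated Learning over Unequal Lossy Uplinks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated machine learning (FML) in low-power networks runs over uplinks whose loss rates differ from client to client. Busacca et al. proved that a debiased FedAvg converges over such links, at a rate approaching $K^{-1/2}$ in $K$ rounds and with a constant that grows with the loss rates. In this paper, we design `FedPace`, a scheme in which each client accumulates and repeats gradients at its own pace. We assume smooth convex losses, a compact hypothesis class, bounded gradient variance, and independent uplink losses with known rates. Up to an exponentially decaying transient, the error of `FedPace` is at most a sum of three explicit terms, of order $K^{-2}$, $K^{-4/5}$ and $K^{-1/2}$. The last does not depend on the channel. The middle one is governed by $\sum_i\alpha_i^{5/3}q_i^{-2/3}$, where $\alpha_i$ is the weight and $q_i$ the delivery probability of client $i$. We then prove a lower bound for all randomized stochastic-gradient algorithms with bounded queries, in high dimension and with whole-message losses. After an explicit burn-in, the two bounds agree up to an absolute constant, for all loss rates and all weights not exceeding $1/2$.**

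## I. Introduction

FML lets Internet of Things devices train a shared model without uploading their data. In networks such as LoRa, part of each update may be lost, and distant nodes lose more than nearby ones. Rodio et al. [3] showed that FedAvg [2] can be corrected for such losses. Busacca et al. [1] proved a convergence bound for smooth convex objectives and used it to guide the allocation of radio resources. A bound for one algorithm, however, does not tell **how much of the cost of a poor link is unavoidable**.

The sharpest related results concern unbiased compression, of which a rescaled erasure is an example. He, Huang and Yuan [4] gave nearly matching bounds for independent compressors, with exact gradients, equal weights and a common compression level. NEOLITHIC [5] allows stochastic gradients, but gains nothing from independence across clients. Iosub and Levy [6] remove compression from the leading term with an $O(1/K)$ remainder. They need every sample loss to be smooth and, for heterogeneous data, periodic uncompressed rounds. Shadowheart SGD [7] is optimal among centralized methods for unequal workers with a common nonconvex objective, and [8] gives nonconvex upper bounds for heterogeneous data. To our knowledge, the optimal convex rate was unknown when gradient noise, heterogeneous data and unequal links occur together.

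This paper makes the following contributions:

• We design `FedPace` and bound its error for smooth convex losses, arbitrary weights and arbitrary known loss rates (Theorem 1). As in [1], a client computes $E$ stochastic gradients and sends one vector per round, and receives no acknowledgments. Unlike in [1], the loss rates do not enter the $K^{-1/2}$ term, and data heterogeneity enters only an exponentially decaying term.

• We prove a matching lower bound for randomized stochastic-gradient algorithms with bounded queries (Theorem 2). It uses high dimension and whole-message losses, and it needs weights at most $1/2$ and a burn-in. No logarithmic factor separates the two bounds.

• We deduce that, in this setting, the optimal error can exceed the sum of the noiseless and the lossless optimal errors by an unbounded factor.

Several ingredients come from earlier work. The server memory follows SAGA and SEGA [9], [10], the momentum follows Katyusha [11], and the use of several time scales is inspired by gradient sliding [12]. Sending a worker-specific batch repeatedly is the idea of [7], and for identical clients our $K^{-4/5}$ term is the convex counterpart of a term found there. The lower bound builds on chains split between machines [13], [14] and on oracles that reveal progress with small probability [7], [15], [16]. What we add is a single update that serves all time scales and opens stored batches at random times, and a hard instance in which each client holds links of its own length.

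## II. Background on Lossy FML

A server and $N$ clients minimize
$$F(w)=\sum_{i=1}^N\alpha_if_i(w)$$
over $\mathbb W\subset\mathbb R^d$, where $\alpha_i>0$ and $\sum_i\alpha_i=1$. In each of $K$ rounds the server broadcasts a vector. Each client then computes up to $E$ stochastic gradients of its loss and sends back one vector. A component sent by client $i$ is lost with probability $CER_i<1$, the *Component Error Rate*. We write $q_i=1-CER_i$ and $q_{\min}=\min_iq_i$.

Let $D$ be the diameter of $\mathbb W$, $L$ the smoothness constant, $\sigma^2$ the gradient variance, and $w^*$ a minimizer. Data heterogeneity is measured, as in [1] up to sign, by $\Gamma=F(w^*)-\sum_i\alpha_i\inf f_i\ge0$.

With learning rates proportional to $k^{-a}$, $a\in(\frac12,1)$, Theorem 1 of [1] bounds the expected optimality gap by $O(K^{-(1-a)})$. The constant grows with $\Gamma$ and with $(\sigma^2+L^2D^2)\sum_i\alpha_i\frac{CER_i}{1-CER_i}$.

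Our results use the quantities
$$s^2=\frac{\sigma^2}{E},\qquad \Lambda=\max_i\frac{\alpha_i}{q_i^2},\qquad \Psi=\sum_{i=1}^N\frac{\alpha_i^{5/3}}{q_i^{2/3}},$$
and the rate function
$$R(K)=\underbrace{\frac{(1+\Lambda)LD^2}{K^2}}_{R_1}+\underbrace{\frac{sD\|\alpha\|}{\sqrt K}}_{R_2}+\underbrace{\Big(\frac{\sqrt L\,D^3s^2}{K^2}\Big)^{2/5}\Psi^{3/5}}_{R_3}.\tag{1}$$
All norms are Euclidean. Note that $K^2R(K)$ is nondecreasing in $K$.

## III. The Federated Learning Scheme

`FedPace` runs in stages. A stage takes a point $v\in\mathbb W$ and a power of two $T\ge192/q_{\min}$, and returns a point $v^+\in\mathbb W$. With $c_0=1/(96\cdot12960)$, its parameters are
$$m=\frac T{96},\qquad \eta=\frac{c_0D^2}{TR(T)},\qquad \tau=T\sqrt{\frac{R(T)}{LD^2\Psi}}.$$
The *pace* $t_i$ of client $i$ is the largest power of two not exceeding
$$\max\Big\{1,\ \min\big\{1/q_i,\ \tau(\alpha_i/q_i)^{1/3}\big\}\Big\}.\tag{2}$$
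Put $\theta_i=t_i/m$ and $\rho_i=q_it_i/8$. Since $t_i\le1/q_i\le T/192$, we have $\theta_i\le\frac12$ and $\rho_i\le\frac18$, and $t_i$ divides $T$.

**Refresh phase:** the server keeps a vector $u_i$ per client across stages, initially $0$. Client $i$ averages $T$ rounds of stochastic gradients at $v$ and then sends the average $T$ times. Every component that arrives overwrites that component of $u_i$.

**Broadcasting phase:** the main part of the stage has $T$ *slots* of two rounds each. In slot $k$ the server broadcasts the point $z_k$ defined in (5), with $z_0=v$. Client $i$ groups the slots into consecutive *blocks* $n=1,\dots,T/t_i$ of $t_i$ slots. Let $n_i(k)$ be the block containing slot $k$, and let $\bar z_{i,n}$ be the mean of $z_k$ over block $n$.

**Local update:** starting from $\bar z_{i,n}=y_{i,n}=w_{i,n}=v$ for $n\le0$, client $i$ computes
$$\begin{aligned}x_{i,n}&=(1-\rho_i-\theta_i)\,y_{i,n-3}+\rho_iw_{i,n-3}+\theta_i\bar z_{i,n-3},\\ y_{i,n}&=(1-\rho_i-\theta_i)\,y_{i,n-3}+\rho_iw_{i,n-3}+\theta_i\bar z_{i,n},\\ w_{i,n}&=(1-\rho_i)\,w_{i,n-3}+\rho_iy_{i,n-3}.\end{aligned}\tag{3}$$
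The point $x_{i,n}\in\mathbb W$ is known at the end of block $n-3$.

During block $n-2$, the client computes $t_i$ independent *batches* $\tilde g_{i,n,j}$, $j=1,\dots,t_i$. Batch $j$ is the average of $Eb_{i,j}$ stochastic gradients at $x_{i,n}$, where $b_{i,j}=\lceil t_i2^{-j}\rceil$. During block $n-1$, it sends batch $j$ exactly $b_{i,j}$ times. Both tasks fit, because $\sum_jb_{i,j}\le2t_i$. Blocks $-1$ and $0$ take place in a preamble of $4\max_it_i\le T$ rounds.

Let $M_{i,n,j}\in\{0,1\}^d$ mark the components of batch $j$ received at least once. Each entry has mean $r_{i,j}=1-(1-q_i)^{b_{i,j}}$. The server stores what it receives, and makes no use of a batch until it *opens* it.

**Central update:** the server sets the memories $h_{i,n}=u_i$ for $n\le0$. In slot $k$ it tosses an independent coin for each client $i$, with success probability $1/t_i$. Let $n=n_i(k)$. On failure, it sets $\hat g_{i,k}=h_{i,n-3}$. On the $j$-th success within the block, it opens batch $j$ and sets
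$$\hat g_{i,k}=h_{i,n-3}+\frac{t_i}{r_{i,j}}\,M_{i,n,j}\odot(\tilde g_{i,n,j}-h_{i,n-3}),\tag{4}$$
where $\odot$ is the componentwise product. With one projection, it then computes
$$z_k=\arg\min_{z\in\mathbb W}\Big\{\frac{\|z-z_{k-1}\|^2}{2\eta}+\sum_i\alpha_i\Big[\langle\hat g_{i,k},z\rangle+\frac{L\theta_i}{2}\|z-\bar z_{i,n_i(k)-3}\|^2\Big]\Big\}.\tag{5}$$
At the end of block $n$, it opens batch $1$ if it has not yet done so. It obtains $h_{i,n}$ from $h_{i,n-3}$ by overwriting the components received in that batch. The stage returns
$$v^+=\frac{6m\,v+\sum_{k=1}^Tz_k}{6m+T}.$$

**Stage lengths:** let $T_{\min}$ be the smallest power of two that is at least $192/q_{\min}$, and $\bar T$ the largest power of two that is at most $K/20$. From any point of $\mathbb W$, we run $S=\lfloor K/(10T_{\min})\rfloor$ stages with
$$T_l=\max\{T_{\min},\,2^{l-S}\bar T\},\qquad l=1,\dots,S.$$
Each stage starts from the result of the previous one. The output $\hat w$ is the last result, or the initial point if $S=0$. A stage uses at most $5T_l$ rounds, so the total is at most $5ST_{\min}+10\bar T\le K$.

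### A. Convergence

We work under the following assumptions.

**Assumption 1:** *$\mathbb W$ is a compact convex set of diameter $D$, and $w^*$ is an interior point of it.*

**Assumption 2 (L-Smoothness):** *Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.*

**Assumption 3 (Convexity):** *Each $f_i$ is convex and bounded below on $\mathbb R^d$.*

**Assumption 4 (Bounded variance):** *Each stochastic gradient uses fresh randomness, is unbiased, and has variance at most $\sigma^2$.*

**Assumption 5 (Losses):** *The downlink is reliable. The loss patterns of different clients and rounds are independent of each other and of all other randomness. Within one vector, the losses may have any joint law with marginals $CER_i$.*

These are the assumptions of [1], except that [1] states the second and third on $\mathbb W$. Its analysis also involves points outside $\mathbb W$, through unprojected local iterates and the global minima of the $f_i$.

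**Theorem 1.** *There is an absolute constant $C$ such that, under Assumptions 1–5 and for every $K\ge1$, the output of `FedPace` satisfies*
$$\mathbb E\big[F(\hat w)-F(w^*)\big]\le C\,R(K)+4(LD^2+\Gamma)\,e^{-q_{\min}K/1920}.$$

The proof is in Appendix A. For $\sigma>0$, the dominant term as $K\to\infty$ is $R_2$, which equals $\sigma D/\sqrt{NEK}$ for equal weights. It depends neither on the $CER_i$ nor on $\Gamma$. For $\sigma=0$, the rate is $K^{-2}$.

### B. Optimality

For the lower bound we allow a much wider class of algorithms. In each round, the server broadcasts an arbitrary message, which may include acknowledgments. Each client makes up to $E$ adaptive stochastic gradient queries, which are its only access to $f_i$, and sends an arbitrary message. All parties may share randomness. After round $K$ the server outputs $\hat w\in\mathbb W$.

We say that an algorithm has *bounded queries* if all its queries lie within a distance $B$ of $\mathbb W$, for some $B$ independent of $d$. `FedPace` has $B=0$.

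**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose that $\max_i\alpha_i\le\frac12$ and $K\ge\max\{1/q_{\min},\ s^2/(L^2D^2)\}$, and that each message of client $i$ is lost as a whole with probability $CER_i$. For every $B$ there is a dimension $d$ such that, when $\mathbb W$ is a ball of diameter $D$, every algorithm with queries within distance $B$ of $\mathbb W$ has*
$$\mathbb E\big[F(\hat w)-F(w^*)\big]\ge c\,R(K)$$
*on some instance that satisfies Assumptions 1–5 with $\Gamma=0$.*

The proof is in Appendix B.

**Corollary 1.** *Suppose that $\max_i\alpha_i\le\frac12$ and*
$$K\ge\max\Big\{\frac{3840}{q_{\min}}\ln\frac{1+\Gamma/(LD^2)}{\min_i\alpha_i},\ \frac{s^2}{L^2D^2}\Big\}.\tag{6}$$
*Take the worst case over all dimensions and all instances that satisfy Assumptions 1–5 with heterogeneity at most $\Gamma$. The minimax expected gap of algorithms with bounded queries is then $\Theta(R(K))$, with absolute constants.*

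*Proof.* Put $x=q_{\min}K$, so that $R_1\ge LD^2\min_i\alpha_i/x^2$. By (6), the transient in Theorem 1 is at most $4LD^2(\min_i\alpha_i)e^{-x/3840}=O(R_1)$. Also $x\ge1$, so Theorem 2 applies. □

## IV. Comparison with Baselines

**Equal links.** Let $\alpha_i=1/N$ and $q_i=q$. By Theorem 1, accuracy $\epsilon\le LD^2/2$ is reached within
$$O\Big(\frac1q\log\frac{LD^2+\Gamma}{\epsilon}+\Big(1+\frac1{q\sqrt N}\Big)\sqrt{\frac{LD^2}{\epsilon}}+\frac{sL^{1/4}D^{3/2}}{\sqrt{qN}\,\epsilon^{5/4}}+\frac{s^2D^2}{N\epsilon^2}\Big)$$
rounds. For exact gradients, the upper bound of [4] has $(q^{-1}-1)(LD^2/\epsilon)^{1/3}$ in place of our logarithmic term.

With noise, take $N=q^{-2}$ and $s^2=NL^2D^2/K^3$, with $K$ large. Then $R_1$ and $R_2$ have order $LD^2/K^2$, whereas $R_3=q^{-2/5}LD^2/K^2$. Adding the noiseless and the lossless optimal errors thus underestimates the true error by a factor of order $q^{-2/5}$. The guarantee of [5] is $LD^2/(qK)^2+R_2$ up to logarithms, which overestimates it by a factor of order $q^{-8/5}$.

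**Unequal links.** For equal weights,
$$\Psi^{3/5}=(\bar u/N)^{2/5},\qquad \bar u=\Big(\frac1N\sum_iq_i^{-2/3}\Big)^{3/2}.$$
Gradient noise therefore interacts with the power mean of order $2/3$ of the waiting times $1/q_i$. This can be much smaller than their arithmetic mean, which appears in the bound of [1].

**Good links.** If every $CER_i\le\frac12$, then $\Lambda\le4$, and Hölder's inequality gives $\Psi\le2^{2/3}\|\alpha\|^{4/3}$. Hence $R_3=O(R_1^{1/5}R_2^{4/5})$, and $R(K)$ has the order of the lossless rate.

## V. Conclusions

We have determined the minimax error of smooth convex FML over independent lossy uplinks, up to an absolute constant, for bounded queries, weights at most $1/2$, and horizons satisfying (6).

The result concerns orders of magnitude, and our constants are large and not optimized. `FedPace` needs $L$, $D$, $\sigma$, $K$ and the loss rates, and it stores $O(t_i)$ vectors per client at the server. The lower bound uses whole-message losses and an oracle constrained only by Assumption 4. It does not rule out faster rates when the frames of a message are lost independently, or when every sample loss is smooth. These cases, and the exact rate during the burn-in, are left open.

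## Appendix

### A. Proof of Theorem 1

We use the following standard inequality [17, Theorem 2.1.5]. If $f$ is convex and $L$-smooth on $\mathbb R^d$, then
$$f(x)+\langle\nabla f(x),y-x\rangle\le f(y)-\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.\tag{7}$$

Lemmas 1–4 concern one stage. We drop the index $i$ when a single client is involved, and sums over $n$ run from $1$ to $T/t$. Put $\phi_n=f(v)$ and $\bar g_n=\nabla f(v)$ for $n\le0$. For $n\ge1$, define
$$\phi_n=(1-\rho)\phi_{n-3}+\rho f(y_{n-3}),\qquad \bar g_n=(1-\rho)\bar g_{n-3}+\rho\nabla f(y_{n-3}),$$
$$g_n=\nabla f(x_n),\qquad Q_n=\|g_n-\nabla f(y_{n-3})\|^2+\|g_n-\bar g_{n-3}\|^2.$$
By (3), $(w_n,\phi_n,\bar g_n)$ is a convex combination of triples of the form $(y,f(y),\nabla f(y))$. We also set
$$A_i=\sum_n\Big[t_i\langle g_{i,n},\bar z_{i,n}-w^*\rangle+\frac{L\theta_it_i}{2}\|\bar z_{i,n}-\bar z_{i,n-3}\|^2\Big],\qquad V_i=\sum_{k=1}^T\mathbb E\|\hat g_{i,k}-g_{i,n_i(k)}\|^2.$$

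Let $\mathcal F_k$ be generated by the history up to the end of the refresh phase, the coins of slots $1,\dots,k$, and the sampling randomness and masks of the batches opened by the end of slot $k$. Then $z_k$ is $\mathcal F_k$-measurable. Moreover, $x_n$, $\bar g_n$, $Q_n$ and $h_{n-3}$ are measurable before block $n$ starts.

An unopened batch has influenced no iterate and no query point. Its sampling randomness and mask therefore keep their original law given $\mathcal F_k$. By (4), conditionally on $\mathcal F_{k-1}$, the errors $\hat g_{i,k}-g_{i,n_i(k)}$ have mean zero and are independent across clients.

**Lemma 1.** *For each client,*
$$(6m+T)\big(f_i(v^+)-f_i(w^*)\big)\le6m\big(f_i(v)-f_i(w^*)\big)+A_i-\frac{m\rho_i}{2L}\sum_nQ_{i,n}.$$

*Proof.* Let $\ell(y)=f(x_n)+\langle g_n,y-x_n\rangle$. Smoothness and (3) give
$$f(y_n)\le(1-\rho-\theta)\ell(y_{n-3})+\rho\,\ell(w_{n-3})+\theta\,\ell(\bar z_n)+\tfrac{L\theta^2}2\|\bar z_n-\bar z_{n-3}\|^2.$$
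By (7), together with Jensen's inequality in the second line,
$$\begin{aligned}\ell(y_{n-3})&\le f(y_{n-3})-\tfrac1{2L}\|g_n-\nabla f(y_{n-3})\|^2,\\ \ell(w_{n-3})&\le\phi_{n-3}-\tfrac1{2L}\|g_n-\bar g_{n-3}\|^2,\\ \ell(\bar z_n)&\le f(w^*)+\langle g_n,\bar z_n-w^*\rangle.\end{aligned}$$
We substitute these bounds, use $1-\rho-\theta\ge\rho$, and add the definition of $\phi_n$:
$$\begin{aligned}f(y_n)+\phi_n+\theta f(y_{n-3})\le{}&f(y_{n-3})+\phi_{n-3}+\theta f(w^*)+\theta\langle g_n,\bar z_n-w^*\rangle\\&+\tfrac{L\theta^2}2\|\bar z_n-\bar z_{n-3}\|^2-\tfrac\rho{2L}Q_n.\end{aligned}$$
Multiply by $m$ and sum over $n$, recalling that $m\theta=t$. With $\sum'$ denoting the sum over the last three blocks,
$$m\sum\nolimits'\big(f(y_n)+\phi_n\big)+t\sum_nf(y_{n-3})\le6mf(v)+Tf(w^*)+A-\frac{m\rho}{2L}\sum_nQ_n.\tag{8}$$
Summing the identity $y_n+w_n+\theta y_{n-3}=y_{n-3}+w_{n-3}+\theta\bar z_n$ in the same way gives
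$$m\sum\nolimits'(y_n+w_n)+t\sum_ny_{n-3}=(6m+T)v^+.$$
The coefficients on the left add up to $6m+T$, and $\phi_n\ge f(w_n)$. By convexity, the left side of (8) is at least $(6m+T)f(v^+)$. □

**Lemma 2.**
$$\sum_i\alpha_i\mathbb EA_i\le\frac{D^2}{2\eta}+\frac{3LD^2}{2m}\sum_i\alpha_it_i^2+\frac\eta2\sum_i\alpha_i^2V_i.$$

*Proof.* Write $\Delta(y,z)=\|w^*-y\|^2-\|w^*-z\|^2-\|z-y\|^2$. The optimality condition of (5) gives
$$\sum_i\alpha_i\langle\hat g_{i,k},z_k-w^*\rangle\le\frac{\Delta(z_{k-1},z_k)}{2\eta}+\sum_i\frac{\alpha_iL\theta_i}2\Delta(\bar z_{i,n_i(k)-3},z_k).$$
For $\xi_k=\sum_i\alpha_i(g_{i,n_i(k)}-\hat g_{i,k})$, Young's inequality gives
$$\langle\xi_k,z_k-w^*\rangle\le\langle\xi_k,z_{k-1}-w^*\rangle+\tfrac\eta2\|\xi_k\|^2+\tfrac1{2\eta}\|z_k-z_{k-1}\|^2.$$
The first term on the right has mean zero, and $\sum_k\mathbb E\|\xi_k\|^2=\sum_i\alpha_i^2V_i$.

Add the two inequalities and sum over $k$. The terms in $1/\eta$ telescope to at most $D^2/(2\eta)$. Since $\Delta$ is concave in its second argument,
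$$\sum_k\Delta(\bar z_{i,n_i(k)-3},z_k)\le t_i\sum_n\Delta(\bar z_{i,n-3},\bar z_{i,n})\le t_i\Big(3D^2-\sum_n\|\bar z_{i,n}-\bar z_{i,n-3}\|^2\Big).$$
Taking expectations and rearranging proves the claim. □

**Lemma 3.** *For each client,*
$$V_i\le\frac{1620\,t_i}{q_i}\sum_n\mathbb EQ_{i,n}+\frac{7776}{q_i^2}\,\mathbb E\|u_i-\nabla f_i(v)\|^2+\frac{1458\,Ts^2}{q_it_i}.$$

*Proof.* Since $qb_j\le qt\le1$, we have $r_j\ge1-e^{-qb_j}\ge qb_j/2\ge qt\,2^{-j-1}$.

Fix a slot $k$ of block $n$, and let $j-1$ be the number of earlier successes in the block. Bounding the variance of (4) by the second moment of its last term gives
$$\mathbb E\big[\|\hat g_k-g_n\|^2\mid\mathcal F_{k-1}\big]\le\frac t{r_j}\Big(\|g_n-h_{n-3}\|^2+\frac{s^2}{b_j}\Big)\le\frac{2\cdot4^j}q\Big(\|g_n-h_{n-3}\|^2+\frac{s^2}t\Big).$$
The index $j$ is independent of $(g_n,h_{n-3})$, and $\mathbb E4^j\le4(1+3/t)^t\le4e^3\le81$. Put $e_n=h_n-\bar g_n$, so that $\|g_n-h_{n-3}\|^2\le2Q_n+2\|e_{n-3}\|^2$. Then
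$$V\le\frac{162\,t}q\sum_n\Big(2\mathbb EQ_n+2\mathbb E\|e_{n-3}\|^2+\frac{s^2}t\Big).\tag{9}$$

Each component of the memory is overwritten with probability $r=r_1\ge qt/4=2\rho$. As $b_1\ge t/2$,
$$\mathbb E\|e_n\|^2\le(1-r)\,\mathbb E\|e_{n-3}-(\bar g_n-\bar g_{n-3})\|^2+r\,\mathbb E\|g_n-\bar g_n\|^2+2rs^2/t.$$
The definitions give $\|g_n-\bar g_n\|^2\le Q_n$ and $\|\bar g_n-\bar g_{n-3}\|^2\le2\rho^2Q_n\le r^2Q_n/2$. We apply $\|a-b\|^2\le(1+\frac r2)\|a\|^2+(1+\frac2r)\|b\|^2$. Since $(1-r)(1+\frac r2)\le1-\frac r2$ and $(1-r)(1+\frac2r)\le\frac2r$,
$$\mathbb E\|e_n\|^2\le(1-\tfrac r2)\,\mathbb E\|e_{n-3}\|^2+2r\,\mathbb EQ_n+2rs^2/t.$$
The three initial values of $e_n$ equal $u-\nabla f(v)$. Summing over $n$ and using $6/r\le24/(qt)$ gives
$$\sum_n\mathbb E\|e_{n-3}\|^2\le\frac{24}{qt}\,\mathbb E\|u-\nabla f(v)\|^2+4\sum_n\mathbb EQ_n+\frac{4Ts^2}{t^2}.$$
Substituting this into (9) proves the claim. □

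Let $\varepsilon(v)=F(v)-F(w^*)$ and $\kappa(T)=D^2/(T^2R(T))$. The function $\kappa$ is nonincreasing, and $\kappa\le1/(L\Lambda)$.

**Lemma 4.** *For an absolute constant $C_1$,*
$$\mathbb E\varepsilon(v^+)\le\frac{\mathbb E\varepsilon(v)}{16}+C_1R(T)+\frac{\kappa(T)}{320}\sum_i\frac{\alpha_i^2}{q_i^2}\,\mathbb E\|u_i-\nabla f_i(v)\|^2.$$

*Proof.* Weight Lemma 1 by $\alpha_i$, sum over $i$, and apply Lemmas 2 and 3. The coefficient of $\mathbb EQ_{i,n}$ is
$$\frac{810\,\eta\alpha_i^2t_i}{q_i}-\frac{\alpha_imq_it_i}{16L}.$$
It is nonpositive, because $\eta=c_0T\kappa(T)\le m/(12960L\Lambda)$.

Drop these terms, use $\varepsilon(v^+)\ge0$, and divide by $T$. As $6m/T=1/16$ and $3888c_0=1/320$, we obtain the first and last terms of the claim, plus
$$\frac{R}{2c_0}+\frac{144LD^2}{T^2}\sum_i\alpha_it_i^2+\frac{729c_0}{R}\cdot\frac{D^2s^2}T\sum_i\frac{\alpha_i^2}{q_it_i},\tag{10}$$
where $R$ and its parts are evaluated at $T$. By (2),
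$$\sum_i\alpha_it_i^2\le1+\tau^2\Psi,\qquad\sum_i\frac{\alpha_i^2}{q_it_i}\le2\|\alpha\|^2+\frac{2\Psi}\tau.$$
By (1) and the choice of $\tau$,
$$\frac{LD^2(1+\tau^2\Psi)}{T^2}\le2R,\qquad\frac{D^2s^2\|\alpha\|^2}T=R_2^2\le R^2,\qquad\frac{D^2s^2\Psi}{T\tau}=\frac{R_3^{5/2}}{R^{1/2}}\le R^2.$$
Hence (10) is at most $C_1R$. □

We now combine the stages. Let $v_l$ be the input of stage $l$, with $v_{S+1}=\hat w$, and put $\varepsilon_l=\mathbb E\varepsilon(v_l)$. Let $u_i^l$ be the value of $u_i$ after the refresh of stage $l$, and define
$$P_l=\kappa(T_l)\sum_i\frac{\alpha_i^2}{q_i^2}\,\mathbb E\|u_i^l-\nabla f_i(w^*)\|^2,\qquad P_0=2\Gamma.$$
Three estimates hold in every stage:
$$\kappa\sum_i\frac{\alpha_i^2}{q_i^2}\|\nabla f_i(v)-\nabla f_i(w^*)\|^2\le2\varepsilon(v),\qquad\kappa\sum_i\frac{\alpha_i^2}{q_i^2}\|\nabla f_i(w^*)\|^2\le2\Gamma,\qquad\kappa\sum_i\frac{\alpha_i^2}{q_i^2}\frac{s^2}T\le R(T).$$
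The first follows from $\kappa\alpha_i/q_i^2\le1/L$, (7) and $\nabla F(w^*)=0$. The second follows from the same bound on $\kappa$ and $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)$. The third follows from $1/q_i\le T$ and $R_2^2/R\le R$.

A component of $u_i$ survives a refresh with probability $(1-q_i)^T\le e^{-192}$. The three estimates and Lemma 4 therefore give
$$P_l\le e^{-192}P_{l-1}+2\varepsilon_l+R(T_l),\qquad\varepsilon_{l+1}\le\frac{\varepsilon_l}{16}+C_1R(T_l)+\frac{2P_l+4\varepsilon_l}{320}.$$
For $\Phi_l=\varepsilon_l+P_{l-1}/100$, it follows that
$$\Phi_{l+1}\le0.1075\,\varepsilon_l+e^{-192}P_{l-1}+(C_1+1)R(T_l)\le\frac{\Phi_l}8+(C_1+1)R(T_l).$$
Since $2^{l-S}K/40\le T_l\le K$, we have $R(T_l)\le(K/T_l)^2R(K)\le1600\cdot4^{S-l}R(K)$. Unrolling the recursion,
$$\varepsilon_{S+1}\le8^{-S}\Phi_1+3200(C_1+1)R(K).$$
Finally, $\Phi_1\le LD^2/2+\Gamma/50$, and $T_{\min}<384/q_{\min}$ gives $8^{-S}\le8e^{-q_{\min}K/1920}$. This proves Theorem 1. □

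### B. Proof of Theorem 2

The auxiliary notation of this part is independent of Appendix A. Center the ball $\mathbb W$ at the origin and put $\zeta=s^2/(L^2D^2)$.

Fix a nonempty set $\mathcal S$ of clients with total weight at most $3/4$. Fix numbers $\lambda_i\in(0,\frac12]$, $i\in\mathcal S$, that satisfy at least one of the following conditions, where all indices range over $\mathcal S$:
$$\text{(a) }\max_i\lambda_i\le\frac1{4K},\qquad\text{(b) }\sum_iq_i\lambda_i\le\frac1{4K},\qquad\text{(c) }\sum_i\lambda_i^4\le\frac\zeta K,\qquad\text{(d) }\sum_iq_i\lambda_i^5\le\frac\zeta{K^2}.$$
We show that every algorithm has an instance on which
$$\mathbb E\big[F(\hat w)-F(w^*)\big]\ge\frac{LD^2}{13824}\sum_{i\in\mathcal S}\alpha_i\lambda_i^2.\tag{11}$$
We choose $\mathcal S$ and the $\lambda_i$ at the end.

**The losses.** Take an even integer $n\ge1/\min_i\lambda_i$, and put
$$\ell_i=\lfloor n\lambda_i\rfloor,\qquad\nu=\frac D{4\sqrt n},\qquad\delta=\frac\nu{16n},\qquad\gamma_i=\frac{\ell_i\nu}n.$$
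Then $1\le\ell_i\le n/2$ and $\ell_i\ge n\lambda_i/2$.

Let $d=2nH$, with $H$ fixed in Lemma 7, and split the coordinates into $2n$ groups of size $H$. Choose one *position* in each group, uniformly and independently. The entries of $w$ at these positions are the *variables* $a_1,b_1,\dots,a_n,b_n$. For $j\le0$, let $a_j$ denote the constant $\nu$.

Let $\psi(y)=\frac L4(y-2\delta)_+^2$. Define $\psi_i$ by $\psi_i(0)=0$ and $\psi_i'(y)=\frac L2\min\{(y-2\delta)_+,\gamma_i\}$. These functions are convex and nondecreasing, and $0\le\psi_i\le\psi$. Set
$$f_i=\sum_{j=1}^n\psi_i(a_{j-\ell_i}-b_j)\quad(i\in\mathcal S),\qquad f_i=f_0:=\sum_{j=1}^n\psi(b_j-a_j)\quad(i\notin\mathcal S).$$
We call the $j$-th summand *link* $j$. The links of one client involve disjoint variables, so each $f_i$ is convex and $L$-smooth. All the losses vanish at the point whose variables equal $\nu$ and whose other entries are $0$. This point has norm $D/\sqrt8<D/2$. Hence Assumptions 1–3 hold, with $F(w^*)=0$ and $\Gamma=0$.

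**The stochastic gradients.** Clients outside $\mathcal S$ receive exact gradients. For a query $w$, let $J(w)$ be the largest $j\ge1$ with $\max\{|a_j|,|b_j|\}>\delta$, or $0$ if there is none. For $i\in\mathcal S$, write $\nabla f_i(w)=g^{\rm in}+g^{\rm out}$, where $g^{\rm in}$ comes from the links $j\le J(w)$.

A link whose two variables have magnitude at most $\delta$ has zero gradient. So at most $\ell_i$ links contribute to $g^{\rm out}$, and
$$\|g^{\rm out}\|^2\le\ell_iL^2\gamma_i^2/2\le L^2D^2\lambda_i^3/32.$$
The oracle returns $g^{\rm in}+(Z/\pi_i)g^{\rm out}$, where $Z$ is a fresh Bernoulli variable with mean
$$\pi_i=\min\Big\{1,\frac{L^2D^2\lambda_i^3}{32\sigma^2}\Big\},$$
and $\pi_i=1$ if $\sigma=0$. The answer is unbiased, with variance $(1/\pi_i-1)\|g^{\rm out}\|^2\le\sigma^2$.

**Lemma 5.** *If $|a_j|\le\delta$ for all $j>n/2$, then $F(w)\ge\frac{LD^2}{3456}\sum_{i\in\mathcal S}\alpha_i\lambda_i^2$.*

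*Proof.* For $i\in\mathcal S$, the $2n$ arguments of the links of $f_i$ and $f_0$ add up to
$$\sum_{j=1}^n(a_{j-\ell_i}-a_j)\ge\ell_i(\nu-\delta).$$
Their mean is at least $\frac{15}{32}\gamma_i$, which is at least $2\delta+\gamma_i/3$ because $2\delta\le\gamma_i/8$. By $\psi\ge\psi_i$ and Jensen's inequality,
$$f_i+f_0\ge2n\cdot\frac L4\Big(\frac{\gamma_i}3\Big)^2=\frac{LD^2\ell_i^2}{288\,n^2}\ge\frac{LD^2\lambda_i^2}{1152}.$$
The clients outside $\mathcal S$ carry at least a third of the weight of $\mathcal S$. Hence $F\ge\frac13\sum_{i\in\mathcal S}\alpha_i(f_i+f_0)$. □

Draw in advance the $E$ variables $Z$ of every client in $\mathcal S$ and every round. Call $(i,k)$ a *discovery* if one of those of client $i$ in round $k$ equals $1$. Define levels by $p_0=0$ and
$$p_{i,k}=\max\{p_{k'-1}+\ell_i:\ k'\le k,\ (i,k')\text{ is a discovery}\},$$
$$p_k=\max\big(\{p_{k-1}\}\cup\{p_{i,k}:\ i\in\mathcal S\text{ is heard in round }k\}\big),$$
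where an empty maximum is $0$. The levels depend only on the variables $Z$ and on the channel. They are nondecreasing in $k$, and $p_{i,k}\le p_{k-1}+\ell_i$.

**Lemma 6.** *Under any of (a)–(d), $\mathbb Ep_K\le n/4$.*

*Proof.* The increment $p_k-p_{k-1}$ is at most the largest $\ell_i$ among the clients of $\mathcal S$ heard in round $k$. Its mean is thus at most $\min\{\max_i\ell_i,\sum_iq_i\ell_i\}$. This settles (a) and (b).

For (c) and (d), let $W_{i,k}\ge1$ count the rounds from $k$ to the first round $k''\ge k$ in which client $i$ is heard, both included. We extend the channel beyond round $K$ for this purpose. Put $U=n/(8K)$. We claim that
$$p_k\le Uk+\sum_{\text{discoveries }(i,k'),\ k'\le k}(\ell_i-UW_{i,k'})_+.\tag{12}$$
We argue by induction, and the case $p_k=p_{k-1}$ is immediate. Otherwise $p_k=p_{k'-1}+\ell_i$ for a discovery $(i,k')$ of a client heard in round $k$. Then $W_{i,k'}\le k-k'+1$, so
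$$\ell_i\le U(k-k'+1)+(\ell_i-UW_{i,k'})_+.$$
Adding (12) for $p_{k'-1}$, which involves only earlier discoveries, proves the claim.

A pair $(i,k)$ is a discovery with probability at most $E\pi_i\le\lambda_i^3/(32\zeta)$, independently of $W_{i,k}$. Each value of $W_{i,k}$ has probability at most $q_i$, so
$$\mathbb E(\ell_i-UW_{i,k})_+\le\min\Big\{\ell_i,\frac{q_i\ell_i^2}{2U}\Big\}.$$
Therefore
$$\frac{\mathbb Ep_K}n\le\frac18+\frac K{32\zeta}\sum_{i\in\mathcal S}\min\{\lambda_i^4,\ 4Kq_i\lambda_i^5\},$$
which is at most $1/4$ under (c) or (d). □

**Lemma 7.** *Let $H\ge4(NEK+1)(B+D)^2/\delta^2$. Condition on the variables $Z$, the channel, and the randomness of the algorithm. With probability at least $3/4$, the output has $|a_j|\le\delta$ for all $j>p_K$.*

*Proof.* After conditioning, the levels are fixed and only the positions are random. We declare the following variables *visible*:

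- to the server after round $k$: $a_j$ and $b_j$ for $j\le p_k$;
- to a client $i\notin\mathcal S$ in round $k$: $a_j$ and $b_j$ for $j\le p_{k-1}$;
- to a client $i\in\mathcal S$ in round $k$: $a_j$ for $j\le p_{k-1}$, and $b_j$ for $j\le p':=\max\{p_{k-1},p_{i,k}\}$.

These sets grow with time. Whenever a message is delivered, everything visible to the sender is visible to the receiver.

Call a query *quiet* if every variable invisible to the client has magnitude at most $\delta$. The answer to a quiet query depends only on the values and positions of visible variables, as the following three cases show.

- If $i\notin\mathcal S$, each link has two visible variables or two invisible ones. In the second case it has zero gradient.
- If $i\in\mathcal S$ and $Z=0$, then $J(w)\le p'$ is determined by the visible variables. The links $j\le p'$ involve no invisible variable, because $p'-\ell_i\le p_{k-1}$.
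- If $i\in\mathcal S$ and $Z=1$, then in addition $p'=p_{k-1}+\ell_i$. Every link $j>p'$ thus has two invisible variables and zero gradient.

Consider an *ideal run*, in which each query is answered as if its invisible variables were $0$. By induction over time, each query and message in this run is a function of the positions visible to its author, and so is the output. Each query, and the output, is therefore independent of the positions invisible to its author.

Such a point has norm at most $B+D$, so at most $(B+D)^2/\delta^2$ of its entries exceed $\delta$ in magnitude. The probability that an invisible position is among them is at most $(B+D)^2/(\delta^2H)$. There are at most $NEK+1$ such points. With probability at least $3/4$, all queries of the ideal run are therefore quiet and its output has the stated property. On this event, the true run coincides with the ideal run. □

By Lemma 6 and Markov's inequality, $p_K\le n/2$ with probability at least $1/2$. By Lemma 7, the output then satisfies the hypothesis of Lemma 5 with overall probability at least $1/4$. So (11) holds on average over the positions, and hence for some choice of them.

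It remains to choose $\mathcal S$ and the $\lambda_i$. Since $\max_i\alpha_i\le\frac12$, the clients split into two parts with weights in $[\frac14,\frac34]$. Indeed, one part can be a single client of weight at least $1/4$. If there is no such client, we add clients until the weight first reaches $1/4$. We make four choices.

1. Let $\mathcal S$ be either part, and $\lambda_i=1/(4K)$. Then (a) holds, and $\sum_{\mathcal S}\alpha_i\lambda_i^2\ge1/(64K^2)$.

2. Let $\mathcal S=\{i\}$ for a client attaining $\Lambda$, and $\lambda_i=1/(4q_iK)\le\frac14$. Then (b) holds, and $\alpha_i\lambda_i^2=\Lambda/(16K^2)$.

3. If $\sigma>0$, let $\mathcal S$ be a part carrying at least half of $\|\alpha\|^2$, and
$$\lambda_i=\tfrac12(\zeta/K)^{1/4}(\alpha_i/\|\alpha\|)^{1/2}.$$
Then (c) holds, and $\lambda_i\le\frac12$ because $\zeta\le K$. Moreover, $LD^2\sum_{\mathcal S}\alpha_i\lambda_i^2\ge R_2/8$.

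4. If $\sigma>0$, let $\mathcal S$ be a part carrying at least half of $\Psi$, and
$$\lambda_i=\tfrac12\Big(\frac\zeta{K^2\Psi}\Big)^{1/5}\Big(\frac{\alpha_i}{q_i}\Big)^{1/3}.$$
Then $\sum_{\mathcal S}q_i\lambda_i^5\le\zeta/(32K^2)$. This gives (d), and also $\lambda_i\le\frac12$ because $\zeta\le K$ and $q_iK\ge1$. Moreover,
$$LD^2\sum_{\mathcal S}\alpha_i\lambda_i^2\ge\tfrac18LD^2(\zeta/K^2)^{2/5}\Psi^{3/5}=R_3/8.$$

The same $n$ and $H$, taken large enough, serve all four choices. If $\sigma=0$, then $R_2=R_3=0$ and the first two choices suffice. The largest of the resulting bounds (11) is at least an absolute constant times $R(K)$. This proves Theorem 2. □

## References

[1] F. Busacca, S. Mangione, G. Neglia, I. Tinnirello, S. Palazzo, and F. Restuccia, "FedLoRa: IoT spectrum sensing through fast and energy-efficient federated learning in LoRa networks," in *IEEE MASS*, 2024.

[2] B. McMahan *et al.*, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

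[3] A. Rodio *et al.*, "Federated learning with packet losses," in *WPMC*, 2023.

[4] Y. He, X. Huang, and K. Yuan, "Unbiased compression saves communication in distributed optimization: When and how much?" arXiv:2305.16297, 2023.

[5] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612, 2023.

[6] R. Iosub and K. Y. Levy, "Do compress, feel uncompressed: Aggressive communication compression via double momentum," arXiv:2612.32490, 2026.

[7] A. Tyurin, M. Pozzi, I. Ilin, and P. Richtárik, "Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity," arXiv:2402.04785, 2024.

[8] G. Begunov and A. Tyurin, "Scalable distributed stochastic optimization via bidirectional compression: Beyond pessimistic limits," arXiv:2605.07795, 2026.

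[9] A. Defazio, F. Bach, and S. Lacoste-Julien, "SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives," in *NeurIPS*, 2014.

[10] F. Hanzely, K. Mishchenko, and P. Richtárik, "SEGA: Variance reduction via gradient sketching," in *NeurIPS*, 2018.

[11] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," in *STOC*, 2017.

[12] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," arXiv:1609.04905, 2016.

[13] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NeurIPS*, 2015.

[14] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NeurIPS*, 2016.

[15] Y. Arjevani *et al.*, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, 2023.

[16] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," in *COLT*, 2021.

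[17] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.
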